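\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[square]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Bmc}{\mathcal{B}}
\newcommand{\Dmc}{\mathcal{D}}
\newcommand{\Rmc}{\mathcal{R}}
\newcommand{\Zbb}{\mathbb{Z}}
\newcommand{\mn}[1]{\mathsf{#1}}
\newcommand{\tp}{\mathsf{tp}}
\newcommand{\sem}{\mathrm{Sem}}
\newcommand{\brave}{\mathrm{brave}}
\newcommand{\cqa}{\mathrm{CQA}}
\newcommand{\NC}{\ensuremath{\mathsf{NC}^1}}
\newcommand{\until}{\mathbin{\mathcal{U}}}
\newcommand{\since}{\mathbin{\mathcal{S}}}

\title{Repair-Based Query Entailment in Propositional DatalogMTL\\ over the Integers: A Short Proof of Tractability}
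\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits a result of Bienvenu, Bourgaux and Khodadaditaghanaki: in propositional DatalogMTL over the integers, query entailment under the brave, CQA and intersection semantics based on subset repairs is \NC-complete in data complexity. We give a short, self-contained proof that covers binary and infinite endpoints. Each semantics is written as a monadic second-order formula, and one automaton construction, with three transition rules, evaluates any such formula on a run-length encoding of the data. By changing one subformula, we obtain the same complexity, for the same fragment and timeline, for interval-based and pointwise repairs whenever these exist.
\end{abstract}

\section{Introduction}

DatalogMTL \citep{brandt} is a rule language for data whose facts hold over time intervals. When the data contradicts the rules, it can still be queried through its \emph{repairs}. One may ask whether a query follows from some repair (the \emph{brave} semantics of \citet{rosati}), from all repairs (\emph{consistent query answering}, or CQA \citep{arenas}), or from their common part (the \emph{intersection} semantics of \citet{lembo}). These semantics were brought to DatalogMTL by \citet{bbk}, who distinguish repairs that delete whole facts ($s$-repairs), shrink intervals ($i$-repairs), or delete arbitrary timepoints ($p$-repairs). The computation of $p$-repairs for a fragment over dense time has since been studied by \citet{khodadadi}.

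The principal tractability result of \citet[Proposition~10]{bbk} is that, for propositional programs over $\Zbb$, query entailment is \NC-complete in data complexity under all three semantics based on $s$-repairs. Two obstacles have to be overcome: there can be exponentially many repairs, and a single fact can cover exponentially or infinitely many timepoints. Their proof, the only one we know of, starts from the consistency automata of \citet{walega}, together with the succinct versions obtained by describing path lengths as unions of arithmetic progressions. It adds markers for interval endpoints, well-formedness conditions on marked words, and a syntactic test for inclusion between encoded datasets. It then builds and verifies an automaton for each semantics, using up to four superposed datasets.

Our proof uses none of these constructions, and it does not assume the complexity of consistency checking. The point is that models and repairs are objects of the same kind, namely tuples of subsets of $\Zbb$. If we work on the whole timeline and postpone compression, the definitions of the three semantics are already formulas of monadic second-order logic (MSO). Moreover, all that such a formula can detect in a stretch of time, finite or not, is an element of a finite monoid. The two infinite ends of the timeline thus contribute constants, and a long constant stretch contributes a power, which is found by repeated squaring. No repair is ever encoded.

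The individual ideas have known sources. The monoid comes from the composition method \citep{feferman,lauchli,shelah}; we use Shelah's form of types and reprove the one elementary lemma that we need. Cutting the timeline at the endpoints of the data is taken from \citet{walega}, and the projections and complementations of \citet{bbk} are the automata counterparts of set quantifiers. MSO has also been used in two neighbouring settings. \citet[Theorem~8]{artale} show that ontology-mediated queries in linear temporal logic are MSO-rewritable and in \NC, under classical semantics and with timepoints represented explicitly. \citet{hankala} use MSO descriptions of CQA for atemporal databases of bounded treewidth.

The paper proceeds as follows. Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:formulas} writes the semantics in MSO. Section~\ref{sec:types} constructs the automaton. Section~\ref{sec:complexity} derives the result of \citet{bbk} and extends it to $i$- and $p$-repairs, on datasets that have such repairs. For propositional programs over $\Zbb$, this answers their question of whether tractability carries over to $i$-repairs. The appendix contains the complete proofs, which import only three textbook facts about \NC.

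\section{Preliminaries: Propositional DatalogMTL}\label{sec:prelim}

\paragraph{Intervals}
The timeline is $\Zbb$ throughout. An \emph{interval} is given by two endpoints in $\Zbb\cup\{-\infty,\infty\}$, each open or closed, and is identified with the set of integers it contains. A \emph{range} $\varrho$ is an interval neither of whose endpoints is negative.

\paragraph{Syntax}
\emph{Literals} are formed from propositions $P$ by
\[
A ::= P \mid \top \mid \boxplus_\varrho A \mid \boxminus_\varrho A \mid \Diamond^+_\varrho A \mid \Diamond^-_\varrho A \mid A\until_\varrho A \mid A\since_\varrho A .
\]
A \emph{program} $\Pi$ consists of finitely many rules $H\leftarrow A_1\land\dots\land A_r$, where the $A_j$ are literals and $H$ is $\bot$ or a literal whose only operators are $\boxplus$ and $\boxminus$. A \emph{fact} is an expression $P@\iota$ with $\iota$ a non-empty interval, and a \emph{dataset} $\Dmc$ is a finite set of facts.

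\paragraph{Semantics}
An \emph{interpretation} $M$ assigns a set $M_P\subseteq\Zbb$ to each proposition $P$. At a timepoint $t$, the literal $P$ holds iff $t\in M_P$, $\top$ holds, $\bot$ fails, and
\begin{align*}
M,t&\models\boxplus_\varrho A &&\text{iff}\quad \forall t'\,(t'-t\in\varrho\to M,t'\models A),\\
M,t&\models\Diamond^+_\varrho A &&\text{iff}\quad \exists t'\,(t'-t\in\varrho\land M,t'\models A),\\
M,t&\models A\until_\varrho A' &&\text{iff}\quad \exists t'\,\bigl(t'-t\in\varrho\land M,t'\models A'\land\forall t''\,(t<t''<t'\to M,t''\models A)\bigr).
\end{align*}
The clauses for $\boxminus$, $\Diamond^-$ and $\since$ are obtained by reversing time. A \emph{model} of $\Pi$ satisfies the head of each rule wherever it satisfies the body.

The \emph{trace} $[\Bmc]$ of a possibly infinite set of facts $\Bmc$ assigns to each $P$ the union of the intervals of the $P$-facts in $\Bmc$. Inclusion and intersection of such families are taken componentwise. We call $\Bmc$ \emph{$\Pi$-consistent} if $\Pi$ has a model $M\supseteq[\Bmc]$, and we say that $\Bmc$ \emph{entails} $Q@\iota$ if $\iota\subseteq M_Q$ for every such model.

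\paragraph{Repairs}
We use the definitions of \citet{bbk}. A set of facts is in \emph{normal form} if it has no two distinct facts $P@\iota$, $P@\iota'$ such that $\iota\cup\iota'$ is an interval. As in that paper, datasets are always in normal form and programs always have a model. We write
\begin{itemize}
\item $\Bmc'\sqsubseteq^p\Bmc$ if $[\Bmc']\subseteq[\Bmc]$;
\item $\Bmc'\sqsubseteq^i\Bmc$ if, moreover, each $P@\iota\in\Bmc$ admits at most one $P@\iota'\in\Bmc'$ with $\iota'\subseteq\iota$;
\item $\Bmc'\sqsubseteq^s\Bmc$ if, moreover, $\Bmc'\subseteq\Bmc$.
\end{itemize}
For $x\in\{s,i,p\}$, the strict relation $\sqsubset^x$ also requires the traces to differ. An \emph{$x$-repair} of $\Dmc$ is a $\Pi$-consistent $\Rmc\sqsubseteq^x\Dmc$ in normal form such that no $\Pi$-consistent $\Rmc'$ satisfies $\Rmc\sqsubset^x\Rmc'\sqsubseteq^x\Dmc$. Distinct $P$-facts of $\Dmc$ have disjoint intervals, so on subsets of $\Dmc$ the relations $\sqsubseteq^s$ and $\sqsubset^s$ are just $\subseteq$ and $\subsetneq$. Hence the $s$-repairs are the maximal $\Pi$-consistent subsets of $\Dmc$. They always exist, whereas $i$- and $p$-repairs may not.

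\paragraph{Queries}
Suppose that $\Dmc$ has an $x$-repair. For $\sem\in\{\brave,\cqa,\cap\}$, we write $(\Dmc,\Pi)\models^x_\sem Q@\iota$ if $Q@\iota$ is entailed, respectively, by some $x$-repair, by every $x$-repair, or by a set of facts whose trace is the intersection of the traces of all $x$-repairs.

\paragraph{Complexity}
We fix $\Pi$ and $Q$. The input consists of $\iota$ and the facts of $\Dmc$, in any order, with integers in binary. Facts about propositions that differ from $Q$ and do not occur in $\Pi$ affect neither consistency nor the query, so we discard them. Traces and interpretations are then tuples of a fixed length. We take \NC\ to be logtime-uniform and use the following facts; see \citet{vollmer} for background.
\begin{description}
\item[(F1)] Binary integers can be added, subtracted, compared and sorted in \NC\ \citep{chandra,bis}.
\item[(F2)] Every regular language is in \NC\ (compose the transition maps along a balanced tree).
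\item[(F3)] Deciding whether a product of elements of the symmetric group $S_5$ is the identity is \NC-complete under $\mathsf{AC}^0$ reductions \citep{barrington,bis}.
\end{description}

\section{Repairs as Sets of Timepoints}\label{sec:formulas}

In this section, we view the input as an infinite word and the three semantics as properties of this word.

A \emph{word} $u=(T,<,X_1,\dots,X_n)$ is a countable, possibly empty, linear order with $n$ distinguished subsets, taken up to isomorphism. The \emph{letter} at a position records which of the subsets contain it. The concatenation $uv$ places all of $u$ before all of $v$. For a letter $a$, we write $a^\ell$, $a^\omega$ and $a^{-\omega}$ for the constant words on $\ell$ points, on the positive integers, and on the negative integers. \emph{MSO formulas} are built from $t<t'$ and $t\in X$ using Boolean connectives and quantifiers over positions and over arbitrary sets of positions.

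\begin{definition}[Input word]
The word associated with $\Dmc$ and $\iota$ is $w(\Dmc,\iota)=(\Zbb,<,D,J)$, where $D$ is the tuple $[\Dmc]$ and $J=\iota$.
\end{definition}

\begin{example}\label{ex:running}
Let $\Pi=\{\bot\leftarrow P\land R,\ Q\leftarrow P,\ Q\leftarrow R\}$, $\Dmc=\{P@[0,4],\,R@[2,\infty)\}$ and $\iota=[2,3]$. Each $s$-repair keeps one of the two facts, so $Q@\iota$ holds under the brave and CQA semantics but fails under the intersection semantics. The input word is
$\emptyset^{-\omega}\,\{P\}^2\,\{P,R,J\}^2\,\{P,R\}^1\,\{R\}^\omega$.
\end{example}

The successor relation is first-order definable in $(\Zbb,<)$, and hence so is $t'-t\in\varrho$ for each fixed range $\varrho$. Unfolding the clauses of Section~\ref{sec:prelim} therefore gives a first-order formula $\mn{Mod}(M)$ stating that $M$ is a model of $\Pi$. In the formulas below, $M$, $X$ and $Y$ are tuples of set variables indexed by the propositions, and $D$ and $J$ remain free.
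\begin{align*}
\mn{Cons}(X)&:=\exists M\,\bigl(X\subseteq M\land\mn{Mod}(M)\bigr)\\
\mn{Ent}(X)&:=\forall M\,\bigl(X\subseteq M\land\mn{Mod}(M)\to J\subseteq M_Q\bigr)\\
\mn{Sub}(X)&:=X\subseteq D\land\textstyle\bigwedge_P\forall t\,\bigl(t\in D_P\land t+1\in D_P\to(t\in X_P\leftrightarrow t+1\in X_P)\bigr)\\
\mn{Rep}(X)&:=\mn{Sub}(X)\land\mn{Cons}(X)\land\neg\exists Y\,\bigl(X\subsetneq Y\land\mn{Sub}(Y)\land\mn{Cons}(Y)\bigr)\\[1ex]
\varphi_\brave&:=\exists X\,\bigl(\mn{Rep}(X)\land\mn{Ent}(X)\bigr)\\
\varphi_\cqa&:=\forall X\,\bigl(\mn{Rep}(X)\to\mn{Ent}(X)\bigr)\\
\varphi_\cap&:=\exists Y\,\bigl(\mn{Ent}(Y)\land\forall X\,(\mn{Rep}(X)\to Y\subseteq X)\bigr)
\end{align*}
These formulas depend only on $\Pi$ and $Q$. The role of $\mn{Sub}$ is to ensure that each fact is kept or deleted as a whole.

\begin{restatable}{lemma}{LemFormulas}\label{lem:formulas}
For $\sem\in\{\brave,\cqa,\cap\}$, we have $(\Dmc,\Pi)\models^s_\sem Q@\iota$ iff $w(\Dmc,\iota)\models\varphi_\sem$.
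\end{restatable}

\section{Evaluating Formulas on Time Intervals}\label{sec:types}

We now show how a finite automaton can evaluate a fixed MSO formula on a word made of finitely many constant blocks. Programs and repairs play no part in this section.

\subsection{Types of Words}

It is convenient to use set variables only, with the atoms $X\subseteq Y$ and $X<Y$. The latter means that every element of $X$ precedes every element of $Y$. Nothing is lost: $X$ is empty iff $X<X$, singletons are the minimal non-empty sets, and positions can be replaced by singletons. Every MSO formula is thus equivalent to a \emph{prenex formula}, by which we mean a string of set quantifiers followed by a Boolean combination of these atoms.

\begin{definition}[Types]
For $u=(T,<,X_1,\dots,X_n)$, let $\tp_0(u)$ be the set of atoms over $X_1,\dots,X_n$ that are true in $u$, and let
\[
\tp_{k+1}(u)=\{\tp_k(u,X)\mid X\subseteq T\},
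\]
where $(u,X)$ is $u$ with $X$ added as the subset $X_{n+1}$. We call $\tp_k(u)$ the \emph{$k$-type} of $u$.
\end{definition}

The next lemma is classical \citep{shelah} and takes one induction to prove.

\begin{restatable}{lemma}{LemTypes}\label{lem:types}
For all $k$ and $n$, and for words $u,v$ with $n$ subsets: (1) there are finitely many possible values of $\tp_k(u)$; (2) $\tp_k(u)$ determines which prenex formulas with $k$ quantifiers hold in $u$; and (3) $\tp_k(u)$ and $\tp_k(v)$ determine $\tp_k(uv)$.
\end{restatable}

Since concatenation is associative, the $k$-types form a finite monoid under $\tp_k(u)\cdot\tp_k(v)=\tp_k(uv)$. Its identity $e$ is the type of the empty word.

\subsection{Reading Run-Length Codes}

\begin{definition}[Codes]
A \emph{code} is a finite string $a_0\,a_1\beta_1\cdots a_{m-1}\beta_{m-1}\,a_m$, where $m\geq1$, the $a_j$ are letters, and each $\beta_j$ is a binary numeral for some $\ell_j\geq0$. Numerals start with the most significant digit and may have leading zeros, and digits are distinct from letters. The code \emph{denotes} the word
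$a_0^{-\omega}\,a_1^{\ell_1}\cdots a_{m-1}^{\ell_{m-1}}\,a_m^\omega$.
\end{definition}

\begin{example}
The word of Example~\ref{ex:running} is denoted by
$\emptyset\ \{P\}\,\mathtt{10}\ \{P,R,J\}\,\mathtt{10}\ \{P,R\}\,\mathtt{01}\ \{R\}$.
\end{example}

To evaluate a formula, it is enough to remember the type of the completed blocks, the current letter, and the type of the current block. Each digit squares the last of these and, if the digit is $1$, multiplies it by the type of the letter.

\begin{restatable}{lemma}{LemAutomaton}\label{lem:automaton}
For every MSO formula $\varphi(X_1,\dots,X_n)$, there is a deterministic finite automaton that accepts a code iff the word it denotes satisfies $\varphi$.
\end{restatable}

\section{Data Complexity Analysis}\label{sec:complexity}

A code for the input word is obtained by sorting the endpoints and subtracting consecutive ones. Together with Lemma~\ref{lem:automaton}, this gives a general upper bound.

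\begin{restatable}{proposition}{PropMSO}\label{prop:mso}
For every fixed MSO formula $\varphi(D,J)$, deciding whether $w(\Dmc,\iota)\models\varphi$, given $\Dmc$ and $\iota$, is in \NC.
\end{restatable}

\subsection{Results for $s$-Repairs}

Applying Proposition~\ref{prop:mso} to the formulas of Section~\ref{sec:formulas} yields the upper bound in the result of \citet[Proposition~10]{bbk}. The lower bound already holds for classical reasoning \citep{walega}; we include a proof by the usual simulation of a finite automaton.

\begin{restatable}[Main result]{proposition}{PropMain}\label{prop:main}
In propositional DatalogMTL over $\Zbb$, query entailment under each of the $s$-brave, $s$-CQA and $s$-intersection semantics is \NC-complete in data complexity, and hence in \textup{\textsc{PTime}}. That is, it is in \NC\ for every fixed $\Pi$ and $Q$, and \NC-hard for some fixed $\Pi$, $Q$ and $\iota$.
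\end{restatable}

\begin{remark}
Data complexity only requires the automaton to exist for each $\Pi$ and $Q$, but it can also be computed from them. The proof of Lemma~\ref{lem:types} shows how to multiply types and how to evaluate formulas on them. Having a given $k$-type is expressible in MSO, by induction on $k$, so the types of $a^\omega$ and, symmetrically, of $a^{-\omega}$ can be found using the decidability of the MSO theory of $(\mathbb{N},<)$ \citep{buchi}. None of our propositions depends on this theorem.
\end{remark}

\subsection{Results for $i$- and $p$-Repairs}

Only the formula $\mn{Sub}$ depends on the kind of repair. For the other two kinds, we replace it by
\begin{align*}
\mn{Sub}^p(X)&:=X\subseteq D,\\
\mn{Sub}^i(X)&:=X\subseteq D\land\textstyle\bigwedge_P\forall t,t'\in X_P\,\bigl([t,t']\subseteq D_P\to[t,t']\subseteq X_P\bigr).
\end{align*}

\begin{restatable}{proposition}{PropIP}\label{prop:ip}
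Let $x\in\{i,p\}$. In propositional DatalogMTL over $\Zbb$, deciding whether a dataset has an $x$-repair is in \NC\ in data complexity. On datasets that have one, query entailment under each of the $x$-brave, $x$-CQA and $x$-intersection semantics is \NC-complete in data complexity.
\end{restatable}

For this fragment, the upper bounds of \citet{bbk} require bounded intervals. They are \textsc{NP} for $i$-brave, $\Pi^p_2$ for $i$-CQA and $i$-intersection, and \textsc{ExpSpace} for $x=p$. Their examples of exponentially large and of infinite $p$-repairs cause no difficulty here, since the algorithm never writes a repair down.

\section{Conclusion and Future Work}

The tractability of repair-based semantics in propositional DatalogMTL over $\Zbb$ follows from two observations: the semantics are MSO properties of the timeline, and a finite automaton can test such properties on run-length codes. The same argument handles all three semantics and all three kinds of repair.

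The argument is designed for data complexity. Its bound on the number of states is a tower of exponentials whose height grows with the program, so explicit constructions such as those of \citet{bbk} remain a better starting point for studying combined complexity. It also relies on having a fixed number of propositions and on the definability of fixed distances from the order. It therefore does not settle the complexity of $i$- and $p$-repairs for the tractable fragments with variables, or over the rationals.

\appendix

\section{Proofs for Section~\ref{sec:formulas}}

\LemFormulas*
\begin{proof}
By definition, $\mn{Cons}([\Bmc])$ holds iff $\Bmc$ is $\Pi$-consistent, and $\mn{Ent}([\Bmc])$ holds iff $\Bmc$ entails $Q@\iota$. As $\Dmc$ is in normal form, the intervals of its $P$-facts are the maximal intervals of $D_P$. So $\mn{Sub}(X)$ says that each $X_P$ is a union of some of these intervals, and $\Bmc\mapsto[\Bmc]$ is an isomorphism, for inclusion, from the subsets of $\Dmc$ onto the solutions of $\mn{Sub}$. It follows that $\mn{Rep}$ defines the traces of the $s$-repairs, which settles the brave and CQA cases. Finally, $\mn{Ent}$ is preserved when its argument grows, so it holds for the intersection of these traces iff it holds for some $Y$ included in all of them.
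\end{proof}

\section{Proofs for Section~\ref{sec:types}}

\LemTypes*
\begin{proof}
We use induction on $k$, for all $n$ at once. For $k=0$, (1) and (2) are immediate. For (3), $X\subseteq Y$ holds in $uv$ iff it holds in both $u$ and $v$. The atom $X<Y$ holds in $uv$ iff it holds in both and, in addition, $Y$ is empty in $u$ or $X$ is empty in $v$. The last two conditions are the atoms $Y<Y$ in $u$ and $X<X$ in $v$.

Now consider $k+1$. A $(k+1)$-type is a set of $k$-types of words with $n+1$ subsets, which gives (1). If $\psi$ is prenex with $k$ quantifiers, then $\exists X_{n+1}\psi$ (resp.\ $\forall X_{n+1}\psi$) holds in $u$ iff some (resp.\ every) member of $\tp_{k+1}(u)$ makes $\psi$ true, which gives (2). Choosing a subset of $uv$ amounts to choosing, independently, a subset of $u$ and a subset of $v$. Using the product of $k$-types supplied by the induction hypothesis, we obtain
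\[
\tp_{k+1}(uv)=\{\sigma\cdot\tau\mid\sigma\in\tp_{k+1}(u),\ \tau\in\tp_{k+1}(v)\},
\]
which gives (3).
\end{proof}

\LemAutomaton*
\begin{proof}
Take $\varphi$ prenex with $k$ quantifiers, and write $\tp$ for $\tp_k$. Apart from the initial state, the states are the finitely many triples $(\sigma,a,\tau)$ with $a$ a letter and $\sigma,\tau$ two $k$-types. For letters $a,b$ and digits $d\in\{0,1\}$, the transitions are
\[
\mn{init}\xrightarrow{\,a\,}(\tp(a^{-\omega}),a,e),\qquad
(\sigma,a,\tau)\xrightarrow{\,d\,}(\sigma,a,\tau^2\cdot\tp(a)^d),\qquad
(\sigma,a,\tau)\xrightarrow{\,b\,}(\sigma\cdot\tau,b,e).
\]
Appending $d$ to a numeral changes its value from $\ell$ to $2\ell+d$. By induction, once the automaton has read up to $a_j$ (with $j\geq1$) and then digits of value $\ell$, its state is therefore
\[
\bigl(\tp(a_0^{-\omega}a_1^{\ell_1}\cdots a_{j-1}^{\ell_{j-1}}),\ a_j,\ \tp(a_j^\ell)\bigr).
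\]
So if the run on a code ends in $(\sigma,a,\tau)$, the denoted word has type $\sigma\cdot\tp(a^\omega)$. By Lemma~\ref{lem:types}(2), this type determines whether $\varphi$ holds, and we make the state accepting iff it makes $\varphi$ true.
\end{proof}

\section{Proofs for Section~\ref{sec:complexity}}

\PropMSO*
\begin{proof}
By Lemma~\ref{lem:automaton} and (F2), it suffices to compute in \NC\ a code denoting $w(\Dmc,\iota)$. Adding $1$ to endpoints where necessary, write every input interval, including $\iota$, as $\{t\in\Zbb\mid b\leq t<c\}$ with $b,c\in\Zbb\cup\{-\infty,\infty\}$. Let $m$ be the length of the input. List all the finite $b$ and $c$, pad the list with zeros to $m$ entries, and sort it as $t_1\leq\dots\leq t_m$, keeping repetitions. Let $a_0$ be the letter of $w(\Dmc,\iota)$ at $t_1-1$, let $a_j$ be the letter at $t_j$, and for $1\leq j<m$ let $\beta_j$ be $t_{j+1}-t_j$ written with $m+2$ digits.

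The letters at $t-1$ and $t$ can differ only if $t$ is in the list, so $a_0\,a_1\beta_1\cdots a_{m-1}\beta_{m-1}\,a_m$ denotes $w(\Dmc,\iota)$. Each component of a letter is a disjunction of tests $b\leq t<c$ over input intervals, and the place of each symbol in the code depends only on $m$. By (F1), the code is computable in \NC.
\end{proof}

\PropMain*
\begin{proof}
Membership follows from Lemma~\ref{lem:formulas} and Proposition~\ref{prop:mso}. For hardness, we reduce from the problem in (F3). Given $g_0,\dots,g_{r-1}\in S_5$, let
\begin{align*}
\Pi&=\{V_{hg}\leftarrow P_h\land\Diamond^+_{[2,2]}V_g\mid g,h\in S_5\},\\
\Dmc&=\{P_{g_j}@[2j,2j]\mid0\leq j<r\}\cup\{V_{\mathrm{id}}@[2r,2r]\}.
\end{align*}
The program is fixed. The dataset is computable in $\mathsf{AC}^0$, and it is in normal form because it uses even timepoints only. By downward induction on $j$, every model of $\Pi$ that includes $[\Dmc]$ makes $V_{g_j\cdots g_{r-1}}$ true at $2j$. Conversely, adding just these points to $[\Dmc]$ gives a model of $\Pi$. Thus $\Dmc$ is $\Pi$-consistent and is its own unique repair. Under each semantics, $V_{\mathrm{id}}@[0,0]$ is then entailed iff $g_0\cdots g_{r-1}=\mathrm{id}$.
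\end{proof}

\PropIP*
\begin{proof}
We check two claims.
\begin{enumerate}
\item[(a)] The trace of every $\Bmc\sqsubseteq^x\Dmc$ satisfies $\mn{Sub}^x$, and every solution $X$ of $\mn{Sub}^x$ is the trace of some $\Bmc\sqsubseteq^x\Dmc$ in normal form.
\item[(b)] For $\Bmc,\Bmc'\sqsubseteq^x\Dmc$, we have $\Bmc\sqsubset^x\Bmc'$ iff $[\Bmc]\subsetneq[\Bmc']$.
\end{enumerate}
For $x=p$, both hold by definition, taking the maximal intervals of each $X_P$ as facts in (a). Let $x=i$. As $\Dmc$ is in normal form, each $P$-fact of a set $\Bmc\sqsubseteq^p\Dmc$ lies within exactly one $P$-fact of $\Dmc$. So $\Bmc\sqsubseteq^i\Dmc$ iff $\Bmc$ results from deleting each fact of $\Dmc$ or restricting it to a subinterval, and such a $\Bmc$ is in normal form. Since $\mn{Sub}^i(X)$ says that $X_P\subseteq D_P$ meets each maximal interval of $D_P$ in a possibly empty interval, (a) follows. For (b), each $P$-fact of $\Bmc'$ lies within a $P$-fact of $\Dmc$ and thus contains at most one $P$-fact of $\Bmc$. Hence $[\Bmc]\subseteq[\Bmc']$ already implies $\Bmc\sqsubseteq^i\Bmc'$.

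By (a) and (b), once $\mn{Sub}$ is replaced by $\mn{Sub}^x$, the formula $\mn{Rep}$ defines the traces of the $x$-repairs. Then $\exists X\,\mn{Rep}(X)$ expresses that an $x$-repair exists, and $\varphi_\sem$ expresses entailment as in Lemma~\ref{lem:formulas}. Proposition~\ref{prop:mso} gives the upper bounds. The reduction in the proof of Proposition~\ref{prop:main} gives the lower bounds: its datasets are $\Pi$-consistent, so $[\Dmc]$ is the only solution of $\mn{Rep}$.
\end{proof}

\end{document}
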